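\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Dom}{Dom}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[Snapshots of the Parabolic Anderson Model]{Statistical Analysis of the Parabolic Anderson Model from One or Two Snapshots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60H15; Secondary 60G30, 62F12, 35R30}
\keywords{Parabolic Anderson model, space-only noise, singular SPDEs, equivalence and singularity of measures, identifiability, Leray--Schauder degree}

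\begin{abstract}
We classify the fixed-time laws of the parabolic Anderson model with spatial white noise on the torus, in dimensions one, two and three. Two such laws are equivalent if the ratio of noise intensity to diffusivity is the same, and singular otherwise. The equivalence class does not depend on the observation time, on the initial measure, on a deterministic potential or, for positive initial data, on a reaction term. In particular, one snapshot cannot identify the diffusivity, contrary to what happens in the shell model. We then show that two snapshots on an arbitrarily small ball determine the diffusivity, the noise intensity and the realized potential in that ball, even if the initial condition is unknown.
\end{abstract}

\maketitle

\section{Introduction}

When an evolution equation is driven by noise that is white in time, the Girsanov theorem shows which coefficients cannot be identified. That tool is not available when the noise depends only on space. The statistical study of such equations was started by Cialenco, Kim and Lototsky \cite{CKL}, who set out two perturbations of the heat equation by a spatial white noise $\xi$, an \textit{additive} one and a \textit{multiplicative} one:
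$$
u_t=\theta\Delta u+\sigma\xi,\qquad\qquad u_t=\theta\Delta u+\sigma u\xi .
$$
The second equation is the parabolic Anderson model. It couples all Fourier modes, and in \cite{CKL} it is replaced by a \textit{shell model}, in which each mode is multiplied by its own Gaussian variable. In the shell model, the initial condition and the solution at one later time identify both $\theta$ and $\sigma$. In the additive model, the initial condition and two later times give $\theta$ exactly.

This paper settles the corresponding questions for the parabolic Anderson model itself. We consider
\begin{equation}\label{PAM}
u_t=\theta\Delta u+(\sigma\xi+V)u,\quad t>0,\qquad u(0)=\mu,
\end{equation}
where
\begin{itemize}
\item $\xi$ is white noise on $\bT=(\bR/\mathbb Z)^d$, $d\in\{1,2,3\}$, and the product $u\xi$ is renormalized when $d=2,3$;
\item $\theta>0$ and $\sigma>0$ are the parameters of interest, and $\kappa=\sigma/\theta$;
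\item $V\in L_2(\bT)$ is deterministic;
\item $\mu$ belongs to the set $\cM$ of non-zero finite positive measures on $\bT$.
\end{itemize}
We call $u(t,\cdot)$, $t>0$, a \textit{snapshot}. The results are the following.
\begin{enumerate}
\item The laws of two snapshots, with arbitrary values of $(\theta,\sigma,V,\mu,t)$, are equivalent if the values of $\kappa$ agree, and singular otherwise. A reaction term, for example of Fisher--KPP or Allen--Cahn type, does not change the equivalence class; see Theorems~\ref{th:one} and~\ref{th:react}. Thus the conclusion suggested by the shell model is false for \eqref{PAM}.
\item With probability one, two snapshots on any ball determine $\theta$, $\sigma$ and the operator on that ball, without knowledge of $\mu$ or $V$; see Theorem~\ref{th:two}. Noisy grid measurements at two times give strongly consistent estimators of $(\theta,\sigma)$, and measurements at one time cannot; see Theorem~\ref{th:est}. We do not obtain a rate of convergence for $\theta$.
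\end{enumerate}

The first result is a dichotomy of Feldman--H\'ajek type for non-Gaussian measures. Its proof writes the snapshot as the principal eigenfunction of the operator with a nonlinearly shifted noise. We do not prove that the shift is injective, and we do not need to. The main step is that it is \textit{onto}, which comes from a deterministic fact: a time-independent potential can carry any positive measure to any positive H\"older function in any given time (Theorem~\ref{th:reach}).

The closest statistical results concern other equations or richer data. Cialenco and Kim \cite{CK} estimate one of $\theta,\sigma$, given the other, in the one-dimensional additive model. Magra, van der Meulen and van der Vaart \cite{MMV} estimate $\theta$ in the presence of an unknown smooth potential, from data on the whole space-time cylinder. Gaudreau Lamarre and Pan \cite{GP1,GP2} study what the spectrum and the small-time mass of Anderson models reveal about the domain and the noise. The recovery of a regular potential from final data is classical under sign and monotonicity conditions \cite{Isakov,Rundell}; see \cite{KR} for data at two times. For $d=1$, the law of the principal eigenpair was computed by Cambronero and McKean \cite{CM}. We know of no earlier classification of the snapshot laws of \eqref{PAM}.

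Several ideas are borrowed. We use the exponential transform of \cite{GUZ,HL}, the ground state transform as in \cite{BDM,Moench}, and the theory of nonlinear shifts and their degree on Wiener space \cite{Getzler,Kusuoka,Ramer,UZ1,UZ2}. Analyticity was used to exclude degenerate linearizations in final-data problems in \cite{CY}. The use of roughness in Section~\ref{sec:two} is modelled on the uniqueness of the Gubinelli derivative for truly rough paths \cite{FS,HP}.

Section~\ref{sec:model} defines the solution, Sections~\ref{sec:one} and~\ref{sec:two} treat one and two snapshots, and Section~\ref{sec:ex} contains examples.

Throughout, $\|\cdot\|_p$ is the norm of $L_p=L_p(\bT)$, $H^s$ and $\cC^s$ are the Sobolev and H\"older--Besov spaces, and $\cP$ is the set of strictly positive functions on $\bT$ that are H\"older continuous of some order. We fix
$$
\alpha=\tfrac45\ \ (d=1,2),\qquad \alpha=\tfrac25\ \ (d=3),\qquad \gamma=2\alpha+\tfrac d2-2>0 .
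$$

\section{The Parabolic Anderson Model}\label{sec:model}

In this section we introduce a deterministic class of operators and then place the Anderson operator in it.

\subsection{A class of operators}
For $\varphi\in\cP$ and $q\in L_2$, let $A=A[\varphi,q]$ be the self-adjoint operator on $L_2$ with form domain $\varphi H^1$ and form
$$
\la A(\varphi f),\varphi f\ra=-\int\varphi^2|\nabla f|^2+\int q\varphi^2f^2 .
$$
Formally $A=\Delta-\Delta\varphi/\varphi+q$. Note that $A\varphi=q\varphi$. Let $\cA$ be the set of all such operators. Since $2>d/2$, the classical theory of divergence form equations applies \cite{Aronson,AS,GT}, and gives the following.
\begin{enumerate}
\item[A1.] $A$ has compact resolvent, eigenvalues $\lambda_1>\lambda_2\ge\cdots$, and real orthonormal eigenfunctions $\psi_n$ with $\psi_1\in\cP$. The elements of $\Dom A$ are H\"older continuous. For $h\in L_2$, the operator $A+h=A[\varphi,q+h]$ has the same domain as $A$.
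\item[A2.] $e^{tA}$ has a symmetric kernel $p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}$, $t\le T$. On $[1/T,T]\times\bT\times\bT$ it is H\"older continuous and bounded away from zero. The constants depend only on $T$, on $s>0$ and on a bound for $\|\log\varphi\|_{\cC^s}+\|q\|_2$. The semigroup is strongly continuous on $C(\bT)$, and holomorphic there by \cite{Ouhabaz}.
\item[A3.] If $f\in H^1_{loc}$ solves $\nabla\cdot(a\nabla f+bf)+c\cdot\nabla f+c_0f=g$, where $a>0$ and $b$ are in $\cC^\alpha$ and $c,c_0,g$ are bounded, then $f\in\cC^{1+\alpha}_{loc}$, with the usual Schauder estimate \cite[Section 8.11]{GT}.
\end{enumerate}
For a measure $\mu$ we put $e^{tA}\mu=\int p_t(\cdot,y)\mu(dy)$.

\begin{lemma}\label{lem:basic}
Let $A=A[\varphi,q]\in\cA$.
\begin{enumerate}
\item[(a)] If $w\in\cP\cap\Dom A$, then $A=A[w,Aw/w]$. Consequently, for $z\in\Dom A$ we have $z/w\in H^1$ and
\begin{equation}\label{wronsk}
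\nabla\cdot\big(w^2\nabla(z/w)\big)=wAz-zAw .
\end{equation}
\item[(b)] Suppose that $\log\varphi_n$ is bounded in some $\cC^s$, $s>0$, that $\varphi_n\to\varphi$ uniformly, and that $q_n\to q$ in $L_2$. Then $A[\varphi_n,q_n]\to A$ in the norm resolvent sense, and the kernels converge locally uniformly on $(0,\infty)\times\bT\times\bT$.
\item[(c)] Fix $\tau>0$, and put $u=e^{\tau(A+h)}\mu$ for $h\in L_2$ and a finite signed measure $\mu$. The map $(h,\mu)\mapsto(u,(A+h)u)\in C(\bT)^2$ is real analytic, and it sends bounded sets to relatively compact sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $w=\varphi f$ and take $g\in H^1\cap L_\infty$. We have
$$
|\nabla(fg)|^2=f^2|\nabla g|^2+\nabla f\cdot\nabla(fg^2).
$$
Testing the equation for $f$ with $fg^2$ shows that the form of $A$ at $wg$ equals $-\int w^2|\nabla g|^2+\int (Aw)wg^2$. So the two forms agree on $w(H^1\cap L_\infty)=\varphi(H^1\cap L_\infty)$, which is a core for both.

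(b) The resolvent at a large real $z$ is $g\mapsto\varphi_nB_n^{-1}(\varphi_ng)$, where $B_n=-\nabla\cdot\varphi_n^2\nabla+(z-q_n)\varphi_n^2$. Since $H^1\subset L_4$, the operators $B_n:H^1\to H^{-1}$ converge in norm to an invertible limit. This gives the first claim. The second follows from A2 and the Arzel\`a--Ascoli theorem.

(c) For $\operatorname{Re}z>0$ consider the Dyson series
$$
e^{z(A+h)}\mu=\sum_{n\ge0}z^n\int_{s_0+\dots+s_n=1}e^{s_0zA}h\,e^{s_1zA}\cdots h\,e^{s_nzA}\mu\,ds .
$$
By A2, locally uniformly in $z$, the operator $e^{szA}$ has norm at most $Cs^{-d/4}$ from measures to $L_2$ and from $L_2$ to $C(\bT)$. Its norm from measures to $C(\bT)$ is at most $Cs^{-d/2}$. Use the last bound for a factor with $s_j\ge1/(n+1)$. To the right of that factor use $h:L_2\to L_1$, and to the left use $h:C(\bT)\to L_2$. The $n$-th term is then bounded in $C(\bT)$ by
$$
C^{n+1}\|h\|_2^n\,\|\mu\|\big/\Gamma\big((n+1)(1-d/4)\big).
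$$
So the expansion, which is standard for bounded $h$, extends by (b) to $h\in L_2$, and its sum is holomorphic in $(z,h,\mu)$. Its $z$-derivative at $\tau$ is $(A+h)u$, which proves analyticity. For compactness, put $S=e^{\tau(A+h)/3}$ and write $(A+h)u=S\,[(A+h)S]\,S\mu$. The middle factor is bounded on $L_2$, uniformly for bounded $h$, and A2 applies to the other two.
\end{proof}

\subsection{Definition of the solution}
We realize $\xi$ as the coordinate on $E=H^{-2}$, with law $\bP$ and Cameron--Martin space $L_2$. By the theorems of Fubini and Cameron--Martin, for a fixed $g\in L_2$,
\begin{equation}\label{lines}
\text{a Borel set $N$ is $\bP$-null if $\{s:\xi+sg\in N\}$ is Lebesgue-null for every $\xi$.}
\end{equation}
Let $X=(-\Delta)^{-1}(\xi-\la\xi,1\ra)$, and let the subscript $\eps$ on $\xi$, $X$ and $h$ denote mollification.

We need one result from the theory of singular SPDEs. For each $\kappa>0$ there are constants $c_\eps$ and smooth random functions $W_\eps$ such that, almost surely along a fixed sequence $\eps\to0$,
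\begin{equation}\label{input}
\begin{gathered}
X_\eps\to X\ \text{in }\cC^\alpha,\qquad W_\eps-\kappa X_\eps\ \text{converges in }\cC^{2\alpha},\\
Y_\eps=e^{2W_\eps}\big(\Delta W_\eps+|\nabla W_\eps|^2+\kappa\xi_\eps-c_\eps\big)\ \text{converges in }\cC^{\alpha-1}.
\end{gathered}
\end{equation}
For $d=1$, take $W_\eps=\kappa X_\eps$ and $c_\eps=0$. For $d=2$, take $W_\eps=\kappa X_\eps$ and use the convergence of the Wick square of $\nabla X_\eps$ in every $\cC^{-s}$, $s>0$; see \cite{HL}. For $d=3$, see \cite[Theorem 2.38 and Lemma 2.40]{GUZ}, and also \cite{MvZ}. The next theorem restates the known construction of the Anderson operator \cite{AC,GUZ,Labbe} in the form that we use.

\begin{theorem}\label{th:constr}
There is a Borel set $\Omega_\kappa\subset E$ of full measure, with $\Omega_\kappa+L_2=\Omega_\kappa$, on which $\Delta+\kappa\xi_\eps-c_\eps$ converges, in the sense of Lemma~\ref{lem:basic}(b), to an operator $A_\kappa(\xi)\in\cA$. Moreover,
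\begin{equation}\label{shift}
A_\kappa(\xi+h)=A_\kappa(\xi)+\kappa h,\qquad \xi\in\Omega_\kappa,\ h\in L_2,
\end{equation}
and $\log\psi_1-\kappa X\in\cC^{2\alpha}$ with probability one.
\end{theorem}

\begin{proof}
Suppose that \eqref{input} holds. Let $\lambda_\eps$ and $\varphi_\eps=e^{W_\eps}f_\eps>0$ be the principal eigenpair of $\Delta+\kappa\xi_\eps-c_\eps$, with $\|f_\eps\|_2=1$. By Lemma~\ref{lem:basic}(a), this operator is $A[\varphi_\eps,\lambda_\eps]$. The functions $Z_\eps=(1-\Delta)^{-1}Y_\eps$ converge in $\cC^{1+\alpha}$, and
$$
\nabla\cdot\big(e^{2W_\eps}\nabla f_\eps-f_\eps\nabla Z_\eps\big)+\nabla Z_\eps\cdot\nabla f_\eps+Z_\eps f_\eps=\lambda_\eps e^{2W_\eps}f_\eps .
$$
The Rayleigh quotient shows that $\lambda_\eps$ is bounded. By the Harnack inequality and A3, $\log f_\eps$ is bounded in $\cC^{1+\alpha}$. Every limit point $(\lambda,f)$ is a positive normalized eigenpair of the limiting symmetric equation, and there is only one such pair. So $(\lambda_\eps,\varphi_\eps)$ converges to a pair $(\lambda,\varphi)$ with $\log\varphi-\kappa X\in\cC^{2\alpha}$.

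For $h\in L_2$, the mollified operator at $\xi+h$ is $A[\varphi_\eps,\lambda_\eps+\kappa h_\eps]$. It converges to $A[\varphi,\lambda]+\kappa h$ by Lemma~\ref{lem:basic}(b). Finally, choose a $\sigma$-compact set $\Omega'$ of full measure on which \eqref{input} holds, and put $\Omega_\kappa=\Omega'+L_2$. This set is $\sigma$-compact, hence Borel.
\end{proof}

The solution of \eqref{PAM} is
$$
u(t)=\exp\big(\theta t\,A_\kappa(\xi+V/\sigma)\big)\mu,\qquad\kappa=\sigma/\theta .
$$
It is the limit of the solutions of the mollified and renormalized equations. A finite change of $c_\eps$ only adds a constant to $V$. The kernel, the eigenvalues and the spectral projections of $A_\kappa(\xi)$ are Borel functions of $\xi$. The laws of $\xi+V/\sigma$ and $\xi$ are equivalent, so \textit{we take $V=0$ in all proofs}.

\section{Observation at One Time}\label{sec:one}

For $A\in\cA$, let $\Phi(A)$ be the positive multiple of $\psi_1$ for which $\int\log\Phi(A)=\lambda_1$. Then
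\begin{equation}\label{Phi}
\Phi\big(A[w,\textstyle\int\log w]\big)=w,\qquad w\in\cP .
\end{equation}
Let $Q_\kappa$ be the law of $\Phi(A_\kappa(\xi))$ on $C(\bT)$.

\begin{theorem}\label{th:one}
For all $\theta,\sigma,t>0$, $V\in L_2$ and $\mu\in\cM$, the law of $u(t)$ is equivalent to $Q_{\sigma/\theta}$. The measures $Q_\kappa$, $\kappa>0$, are mutually singular, and they remain so when the functions are restricted to any ball.
\end{theorem}

The proof occupies the next three subsections.

\subsection{Estimation of the ratio}\label{sec:ratio}
Fix $\chi\in C_c^\infty(\{1/2<|y|<1\})$ with $\|\Delta\chi\|_2=1$. For $x\in\bT$ and $j\ge2$, let
$$
\chi_j(y)=2^{j(d/2-2)}\chi\big(2^j(y-x)\big),\qquad N_j=\la\xi,\nabla^2\chi_j\ra ,
$$
where $\nabla^2$ is the Hessian. The supports of the $\chi_j$ are disjoint. Hence the $N_j$ are i.i.d.\ Gaussian symmetric matrices, and $\tr N_j$ is standard normal. With $r=2^{-j}$,
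\begin{equation}\label{L1}
\|\nabla^m\chi_j\|_1=C_m\,r^{2+d/2-m}.
\end{equation}
For a positive function $w$, define the matrix $M_j(w)=-\la\log w,\nabla^2\Delta\chi_j\ra$.

\begin{proposition}\label{prop:kappa}
With probability one, for all $\mu\in\cM$, $t>0$ and $x\in\bT$, we have $u(t)\in\cC^\alpha$ and, when $V=0$,
\begin{equation}\label{MN}
M_j(u(t))=\kappa N_j+O(2^{-j\gamma}).
\end{equation}
For every $V$, $x$ and $j_0\ge2$, with probability one,
$$
\hat\kappa_J^2:=\frac1J\sum_{j=j_0}^{J}\big(\tr M_j(u(t))\big)^2\longrightarrow\kappa^2,\qquad J\to\infty .
$$
\end{proposition}

\begin{proof}
By \eqref{wronsk} and A3, $u(t)/\psi_1\in\cC^{1+\alpha}$. Theorem~\ref{th:constr} then gives $\log u(t)-\kappa X\in\cC^{2\alpha}$. The term $\kappa X$ contributes exactly $\kappa N_j$. Fourth derivatives of $\chi_j$ annihilate affine functions, so by \eqref{L1} the remainder contributes $O(r^{2\alpha+d/2-2})$. The last claim follows from the strong law of large numbers.
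\end{proof}

For large $j_0$, the estimator uses only the values of $u(t)$ in a given ball around $x$. So the second assertion of Theorem~\ref{th:one} follows from the first.

\subsection{Prescribing the snapshot}
This subsection is deterministic.

\begin{theorem}\label{th:reach}
For all $\varphi\in\cP$, $\mu\in\cM$ and $\tau>0$, there is $q\in L_2$ such that $e^{\tau A[\varphi,q]}\mu=\varphi$.
\end{theorem}

To allow for measures such as a point mass, we need a Harnack inequality whose constant grows subexponentially in the $L_2$ norm of the potential. It follows from Moser's logarithmic estimate \cite{Moser}.

\begin{lemma}\label{lem:harnack}
Let $\varphi\in\cP$, and let $f\in H^1\cap\cP$ solve $\nabla\cdot(\varphi^2\nabla f)=g\varphi^2f$, where $\|g\|_2\le R$ and $R\ge1$. Then $\log(\max f/\min f)\le C\sqrt R$, with $C$ depending only on $\varphi$.
\end{lemma}

\begin{proof}
Put $\ell=\log f$. Testing the equation with $\eta^2/f$ gives
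$$
\int\varphi^2\eta^2|\nabla\ell|^2=\int g\varphi^2\eta^2+2\int\varphi^2\eta\,\nabla\eta\cdot\nabla\ell .
$$
Take first $\eta=1$, and then a cutoff for a ball $B_r=B_r(x)$ with $r\le1/8$. We obtain
$$
\int_\bT|\nabla\ell|^2\le CR,\qquad \int_{B_r}|\nabla\ell|^2\le C\big(r^{d-2}+Rr^{d/2}\big).
$$
Let $\ell_r$ be the mean of $\ell$ over $B_r$. By the Poincar\'e inequality,
$$
\big|\ell_{1/8}-\textstyle\int_\bT\ell\big|\le C\sqrt R,\qquad|\ell_{r/2}-\ell_r|\le C\big(1+\sqrt R\,r^{1-d/4}\big).
$$
Let $r_0\le1/8$ be the largest dyadic number with $Rr_0^{2-d/2}\le1$. After rescaling $B_{r_0}$ to the unit ball, the potential has $L_2$ norm at most one. The usual Harnack inequality \cite{AS} therefore gives $|\ell(x)-\ell_{r_0}|\le C$. Summing over the dyadic radii between $r_0$ and $1/8$, we get $|\ell(x)-\int_\bT\ell|\le C(\sqrt R+\log R)$ for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reach}]
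Let $A_0=A[\varphi,0]$. For $s\in[0,1]$ and $q\in L_2$, put $\mu_s=(1-s)\mu+s\varphi\,dx$ and $u=e^{\tau(A_0+q)}\mu_s$, and define
\begin{equation}\label{G}
G_s(q)=q-\frac{(A_0+q)u}{u}+\int\log\frac u\varphi=-\frac{A_0u}{u}+\int\log\frac u\varphi .
\end{equation}
By Lemma~\ref{lem:basic}(c) and the lower bound in A2, $G_s$ is a homotopy of compact perturbations of the identity of $L_2$.

If $G_s(q)=0$, then $u$ is a positive eigenfunction of $A_0$ with eigenvalue $\int\log(u/\varphi)$. Such an eigenfunction is a multiple of $\varphi$ and has eigenvalue zero, so $u=\varphi$. Conversely, $u=\varphi$ implies $G_s(q)=0$.

\smallskip\noindent\textit{The zeros are bounded.}
Suppose that $u=\varphi$, and write $A=A_0+q$ and $m=\int\varphi\,d\mu_s$. The number $m$ is bounded above and below, uniformly in $s$. The function $w=e^{\tau A/2}\mu_s$ satisfies $\|w\|_2^2=m$ and $\varphi=e^{\tau A/2}w$. Separate the positive and the negative spectrum of $A$, and use $\lambda^2e^{\tau\lambda}\le\tau^{-2}$ for $\lambda\le0$. This gives
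\begin{equation}\label{ap1}
\|q\varphi\|_2^2=\|A\varphi\|_2^2\le(\lambda_1^+)^2\|\varphi\|_2^2+\tau^{-2}m .
\end{equation}
Next, $f=\psi_1/\varphi$ satisfies the equation of Lemma~\ref{lem:harnack} with $g=\lambda_1-q$. Pairing $e^{\tau A}\mu_s=\varphi$ with $\psi_1$ gives $e^{\tau\lambda_1}\int f\varphi\,d\mu_s=\int f\varphi^2$. If $\lambda_1\ge0$, then Lemma~\ref{lem:harnack} and \eqref{ap1} yield
$$
\tau\lambda_1\le C+\log\frac{\max f}{\min f}\le C\sqrt{1+\lambda_1+\|q\|_2}\le C\sqrt{1+\lambda_1}.
$$
Hence $\lambda_1\le C$, and then $\|q\|_2\le C$ by \eqref{ap1}.

\smallskip\noindent\textit{The degree is not zero.}
For $s=1$, the equality $e^{\tau A}\varphi=\varphi$ forces $A\varphi=0$, that is, $q=0$. The derivative at this unique zero is
$$
DG_1(0)h=-\frac{A_0z}{\varphi}+\int\frac z\varphi,\qquad z=\int_0^\tau e^{rA_0}(h\varphi)\,dr .
$$
Suppose that it vanishes. Integrating against $\varphi^2$ gives $\int z/\varphi=0$. Then $A_0z=0$, so $z$ is a multiple of $\varphi$, and thus $z=0$. The operator $\int_0^\tau e^{rA_0}dr$ is injective, so $h=0$. By the Fredholm alternative, $DG_1(0)$ is invertible.

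The Leray--Schauder degree \cite{Deimling} of $G_1$ on large balls is therefore $\pm1$. By homotopy invariance, the same is true of $G_0$, and so $G_0$ has a zero.
\end{proof}

\subsection{Equivalence of the laws}\label{sec:equiv}
We use two published results on nonlinear shifts. Let $K:E\to L_2$ be measurable. Assume that, for every $\xi$, the map $h\mapsto K(\xi+h)$ is Fr\'echet differentiable on $L_2$, with a Hilbert--Schmidt derivative $DK(\xi+h)$ that is continuous in $h$ in the Hilbert--Schmidt norm. Put $T\xi=\xi+K(\xi)$, and let $\delta(\xi)=\det_2(I+DK(\xi))$ be the Carleman--Fredholm determinant. It vanishes exactly when $I+DK(\xi)$ is not invertible. Then, for every Borel $\bP$-null set $N$:
\begin{enumerate}
\item[S1.] $T^{-1}(N)\cap\{\delta\ne0\}$ is $\bP$-null, by the change of variables formula of Ramer and Kusuoka \cite{Kusuoka,Ramer}, in the form given in \cite[Chapter 3]{UZ2};
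\item[S2.] $T(N)$ is $\bP$-null, by the Sard inequality of \"Ust\"unel and Zakai \cite{UZ1}, \cite[Chapter 4]{UZ2}.
\end{enumerate}
Neither statement requires $T$ to be injective.

\begin{proof}[Proof of Theorem~\ref{th:one}]
Let $\tau=\theta t$. For $\xi\in\Omega_\kappa$, write $A=A_\kappa(\xi)$ and $u=e^{\tau A}\mu$, and define
\begin{equation}\label{K}
K(\xi)=\frac1\kappa\Big(\int\log u-\frac{Au}{u}\Big).
\end{equation}
Put $K=0$ outside $\Omega_\kappa$. Lemma~\ref{lem:basic}(a) and \eqref{shift} give $A_\kappa(T\xi)=A[u,\int\log u]$. By \eqref{Phi},
$$
u=\Phi\big(A_\kappa(T\xi)\big).
$$
So it is enough to prove that $\bP\circ T^{-1}$ is equivalent to $\bP$.

\smallskip\noindent\textit{The shift is regular.}
By \eqref{shift} and Lemma~\ref{lem:basic}(c), $h\mapsto K(\xi+h)$ is real analytic from $L_2$ to $C(\bT)$. If $B:L_2\to C(\bT)$ is bounded and $(e_n)$ is an orthonormal basis, then $\sum_n|Be_n(x)|^2\le\|B\|^2$ for every $x$. Hence the Hilbert--Schmidt norm of $B$ on $L_2$ is at most $\|B\|$. Thus S1 and S2 apply, and $h\mapsto\delta(\xi+h)$ is real analytic.

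\smallskip\noindent\textit{The shift maps every coset of $L_2$ onto itself.}
Let $\zeta\in\Omega_\kappa$, $\varphi=\Phi(A_\kappa(\zeta))$ and $\lambda=\int\log\varphi$, so that $A_\kappa(\zeta)=A[\varphi,\lambda]$. Take $q$ from Theorem~\ref{th:reach}, and put $\xi=\zeta+(q-\lambda)/\kappa$. Then $A_\kappa(\xi)=A[\varphi,q]$, $u=\varphi$ and $K(\xi)=(\lambda-q)/\kappa$. Therefore $T\xi=\zeta$. Outside $\Omega_\kappa$, the map $T$ is the identity.

\smallskip\noindent\textit{The shift is almost surely non-degenerate.}
Fix $\xi$. The map $h\mapsto h+K(\xi+h)$ is a smooth Fredholm map of index zero on $L_2$. By the Sard--Smale theorem \cite{Smale} it has a regular value, and by the previous step this value is attained. So $\delta(\xi+h)\ne0$ for some $h$. By continuity, $h$ can be taken in a fixed countable dense set $\mathcal G\subset L_2$. It follows that
$$
\{\delta=0\}=\bigcup_{g\in\mathcal G}\big\{\xi:\ \delta(\xi)=0,\ \delta(\xi+g)\ne0\big\}.
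$$
By analyticity, the set indexed by $g$ meets every line parallel to $g$ in a countable set. By \eqref{lines}, $\bP(\delta=0)=0$.

\smallskip
Now S1 gives $\bP\circ T^{-1}\ll\bP$. Conversely, suppose that $\bP(T^{-1}(N))=0$. Since $T$ is onto, $N=T(T^{-1}(N))$, and this set is null by S2.
\end{proof}

\subsection{Reaction terms}
Let $\beta:\bR\to\bR$ be real analytic, with $\beta(0)=0$ and $\sup_{y\ge0}\beta'(y)<\infty$. Let $u_0$ be continuous and strictly positive. Consider
\begin{equation}\label{RD}
u_t=\theta\Delta u+(\sigma\xi+V)u+\beta(u),\qquad u(0)=u_0,
\end{equation}
understood in the mild sense in $C(\bT)$, with the semigroup of Section~\ref{sec:model}.

\begin{theorem}\label{th:react}
For every $t>0$, the law of the solution of \eqref{RD} at time $t$ is equivalent to $Q_{\sigma/\theta}$.
\end{theorem}

\begin{proof}
After changing time and replacing $\beta$ by $\beta/\theta$, the equation is $\dot u=Au+\beta(u)$, observed at $\tau=\theta t$. Define $K$ by \eqref{K}, with $u=u(\tau)$. The argument of Section~\ref{sec:equiv} uses only the analyticity in Lemma~\ref{lem:basic}(c) and the conclusion of Theorem~\ref{th:reach}. We prove both for
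$$
\dot u=Au+s\beta(u),\qquad A=A_0+q,\quad A_0=A[\varphi,0],\quad s\in[0,1].
$$

\smallskip\noindent\textit{Analyticity.}
Comparison with the linear equation gives $0<u(t)\le e^{Ct}e^{tA}u_0$. So the solution is global, and then $u(t)\ge e^{-C't}e^{tA}u_0$ on $[0,\tau]$. These bounds are uniform in $s$ and in bounded sets of $q$. The function $U(r)=u(r\tau)$ solves
$$
U(r)=e^{r\tau A_0}u_0+\tau\int_0^re^{(r-r')\tau A_0}\big(qU+s\beta(U)\big)(r')\,dr'
$$
in $C([0,1]\times\bT)$. By A2, the right side is analytic in $(U,\tau,q,s)$. Its derivative in $U$ is a Volterra operator whose kernel has norm $O((r-r')^{-d/4})$. By the analytic implicit function theorem, $u(\tau)\in C(\bT)$ is analytic in $(\tau,q,s)$. Hence $u(\tau)\in\Dom A$, and $Au(\tau)=\dot u(\tau)-s\beta(u(\tau))$ is analytic as well.

\smallskip\noindent\textit{Smoothing.}
Let $\omega=\lambda_1^++\sup_{y\ge0}\beta'(y)^+$. The functional
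$$
\cE(w)=\tfrac12\la(\omega-A)w,w\ra-s\int_\bT\int_0^{w(x)}\beta(y)\,dy\,dx
$$
is convex and non-negative on non-negative functions, and $\cE(0)=0$. As for any gradient flow \cite{Brezis}, for $t>0$,
\begin{gather*}
\tfrac{d}{dt}\|u\|_2^2+2\cE(u)\le2\omega\|u\|_2^2,\qquad
2\tfrac{d}{dt}\cE(u)+\|\dot u\|_2^2\le\omega^2\|u\|_2^2,\\
\tfrac{d}{dt}\|\dot u\|_2^2\le2\omega\|\dot u\|_2^2 .
\end{gather*}
The first inequality bounds $\|u\|_2$ and $\int_0^\tau\cE(u)\,dt$. The second then bounds $\int_{\tau/4}^\tau\|\dot u\|_2^2\,dt$, and the third gives
\begin{equation}\label{smooth}
\sup_{\tau/2\le t\le\tau}\|\dot u(t)\|_2\le C(\omega,\tau)\|u_0\|_2 ,
\end{equation}
with a constant that increases with $\omega$. Both $u$ and $\dot u$ solve linear equations with operator $A$ plus a bounded potential. By \eqref{smooth} and the interior estimates of \cite{AS}, $u(\tau)$ and $\dot u(\tau)$ are bounded in a H\"older space when $q$ is bounded in $L_2$. So formula \eqref{G}, with $u=u(\tau)$, again defines a homotopy of compact perturbations of the identity. Its zeros are the $q$ for which $u(\tau)=\varphi$.

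\smallskip\noindent\textit{The zeros are bounded.}
Suppose that $u(\tau)=\varphi$. Let $M=2\max\varphi$, and choose $b\ge0$ with $\beta(y)\ge-by$ on $[0,M]$. If $\lambda_1\ge b$, then
$$
Me^{(\lambda_1-b)(t-\tau)}\,\psi_1/\max\psi_1
$$
is a subsolution on $[0,\tau]$. It exceeds $u$ somewhere at time $\tau$, so it does at time $0$. Hence $Me^{-(\lambda_1-b)\tau}>\min u_0$, and $\lambda_1\le C$. By \eqref{smooth}, $q\varphi=\dot u(\tau)-s\beta(\varphi)$ is bounded in $L_2$.

At $s=0$, the degree on large balls is $\pm1$, by the proof of Theorem~\ref{th:reach}. So there is a zero at $s=1$.
\end{proof}

\section{Observations at Two Times}\label{sec:two}

We return to \eqref{PAM}. By Theorem~\ref{th:one}, the pair $(u(0),u(t))$, known on the whole torus, does not identify $\theta$. Two positive times do, even on a small ball. We first consider exact measurements, and then noisy measurements on a grid.

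\subsection{Exact observations}
We say that two operators in $\cA$ \textit{agree on a ball} if they can be written as $A[\varphi,q]$ and $A[\varphi',q']$ with $\varphi=\varphi'$ and $q=q'$ on that ball. This is the sense in which the renormalized potential is recovered.

\begin{theorem}\label{th:two}
Fix $\theta,\sigma,V$, and let $A=A_\kappa(\xi+V/\sigma)$. With probability one, the following holds for every ball $B$, all $0<t_1<t_2$, and every $\mu\in\cM$ that is not a multiple of $\psi_1\,dx$. If $\theta'>0$, $A'\in\cA$, $\mu'\in\cM$, and $u'(t)=e^{\theta'tA'}\mu'$ satisfies
$$
u'(t_1)=u(t_1),\qquad u'(t_2)=u(t_2)\qquad\text{on }B,
$$
then $\theta'=\theta$, the operators $A'$ and $A$ agree on $B$, and $u'=u$ on $(0,\infty)\times B$.

A deterministic $\mu\in\cM$ is a multiple of $\psi_1\,dx$ with probability zero.
\end{theorem}

The competing triple $(\theta',A',\mu')$ is arbitrary and may depend on $\xi$. The proof has two ingredients. The first expresses the unobserved quantity $Au/u$ through the fine structure of two snapshots.

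\begin{proposition}\label{prop:rough}
Let $A\in\cA$ and $u_1,u_2\in\bigcap_n\Dom A^n$. Assume that $u_1>0$ and that $u_1\in\cC^\alpha_{loc}(B)$ for a ball $B$. Put
$$
F=\frac{Au_1}{u_1},\qquad v=\frac{u_2}{u_1},\qquad Lf=u_1^{-2}\,\nabla\cdot(u_1^2\nabla f).
$$
Then $F,v,Lv\in\cC^{1+\alpha}_{loc}(B)$ and $L^2v\in\cC^\alpha_{loc}(B)$. For every $x\in B$, in the notation of Section~\ref{sec:ratio},
\begin{equation}\label{regr}
y_j:=-\tfrac18\la L^2v,\Delta^2\chi_j\ra=\nabla F(x)\cdot M_j(u_1)\nabla v(x)+O(2^{-j\gamma}).
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the algebra generated by the quotients $z/u_1$ with $z\in\bigcap_n\Dom A^n$. By \eqref{wronsk},
$$
L(z/u_1)=Az/u_1-Fz/u_1\in\mathcal R ,
$$
and so $\mathcal R\subset\cC^{1+\alpha}_{loc}(B)$ by A3. In particular, $Lv=Au_2/u_1-Fv$. The product rule $L(Fv)=FLv+vLF+2\nabla F\cdot\nabla v$ now shows that
\begin{equation}\label{L2v}
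L^2v+2\nabla F\cdot\nabla v\in\mathcal R .
\end{equation}
Let $r=2^{-j}$. By \eqref{L1}, the pairing of an element of $\mathcal R$ with $\Delta^2\chi_j$ is $O(r^{\alpha+d/2-1})=O(r^\gamma)$.

Put $a=\nabla F(x)$, $b=\nabla v(x)$, $\rho=\log u_1-\log u_1(x)$, and $\partial_a=a\cdot\nabla$. On $B_r(x)$,
\begin{equation}\label{prod}
\nabla F\cdot\nabla v=\partial_bF+\partial_av-a\cdot b+O(r^{2\alpha}).
\end{equation}
On the same ball, $e^{2\rho}\nabla F=\nabla F+2\rho a+R_1$ and $e^{2\rho}LF=LF(x)+R_2$, where $R_1=O(r^{2\alpha})$ and $R_2=O(r^\alpha)$. Since $\nabla\cdot(e^{2\rho}\nabla F)=e^{2\rho}LF$, we obtain
$$
\Delta F=-2\partial_a\rho-\nabla\cdot R_1+LF(x)+R_2 .
$$
Test this identity with $-\partial_b\Delta\chi_j$. The constant term drops out, and \eqref{L1} gives
$$
\la\partial_bF,\Delta^2\chi_j\ra=-2\la\rho,\partial_a\partial_b\Delta\chi_j\ra+O(r^\gamma)=2\,a\cdot M_j(u_1)b+O(r^\gamma).
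$$
The same formula holds for $\la\partial_av,\Delta^2\chi_j\ra$. By \eqref{prod},
$$
\la\nabla F\cdot\nabla v,\Delta^2\chi_j\ra=4\,a\cdot M_j(u_1)b+O(r^\gamma).
$$
Together with \eqref{L2v}, this proves \eqref{regr}.
\end{proof}

The second ingredient is a weak form of unique continuation. For $d\le2$, a stronger property of the eigenfunctions is proved in \cite{Moench}. The proof below also covers $d=3$. It combines the perturbation argument for generic simplicity, as in \cite{Uhlenbeck}, with the fact that a derivative vanishes almost everywhere on a level set, as in \cite{BH}.

\begin{lemma}\label{lem:UC}
With probability one, $A=A_\kappa(\xi)$ has the following property: if $t>0$, $w_0\in L_2$, and $w=e^{tA}w_0$ vanishes on a ball, then $w=0$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be a countable dense subset of $C(\bT)$. Fix $g\in\mathcal G$ and $\xi\in\Omega_\kappa$. By Rellich's theorem \cite[Theorem VII.3.9]{Kato}, the family $A(s)=A_\kappa(\xi+sg)$ has an orthonormal basis of real eigenfunctions $\phi_k(s)$, with eigenvalues $\nu_k(s)$, all analytic in $s\in\bR$. Differentiation gives
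\begin{equation}\label{pert}
(\nu_k-A(s))\,\partial_s\phi_k=(\kappa g-\partial_s\nu_k)\phi_k .
\end{equation}

\smallskip\noindent\textit{The spectrum is simple.}
Outside a countable set of $s$, two branches $\nu_k,\nu_l$ that meet at $s$ are identical. For such $s$, \eqref{pert} shows that the compression of multiplication by $g$ to each eigenspace is a scalar. By \eqref{lines}, this holds almost surely for $A_\kappa(\xi)$ and all $g\in\mathcal G$. Two orthonormal functions $\phi,\tilde\phi$ in one eigenspace would then satisfy $\phi\tilde\phi=0$ and $\phi^2=\tilde\phi^2$, which is impossible.

\smallskip\noindent\textit{The eigenfunctions are non-zero almost everywhere.}
Since $\phi_k=e^{-\nu_k}e^{A(s)}\phi_k$, Lemma~\ref{lem:basic}(c) shows that $s\mapsto\phi_k(s,x)$ is analytic for every $x$. So there are only countably many $s$ with $\phi_k(s,x)=0\ne\partial_s\phi_k(s,x)$. By the Fubini theorem, for almost every $s$, the function $\partial_s\phi_k$ vanishes almost everywhere on $\{\phi_k=0\}$. If $\nu_k(s)$ is simple, then \eqref{pert} gives $\partial_s\phi_k=\kappa R(g\phi_k)$. Here $R$ is zero on $\phi_k$ and equals $(\nu_k-A(s))^{-1}$ on its orthogonal complement.

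By \eqref{lines}, the following therefore holds almost surely for every $n$ and every $g\in\mathcal G$: with $R$ associated with $\psi_n$, the function $R(g\psi_n)$ vanishes almost everywhere on $Z=\{\psi_n=0\}$. The functions $g\psi_n$ are dense in $L_2(\bT\setminus Z)$. So this subspace is invariant under the self-adjoint operator $R$, and $R$ commutes with multiplication by $\mathbf 1_Z$. The function $\psi_1$ spans an eigenspace of $R$, so $\mathbf 1_Z\psi_1$ is a multiple of $\psi_1$. Since $\psi_1>0$ and $\psi_n\neq0$, the set $Z$ is Lebesgue-null.

\smallskip\noindent\textit{Conclusion.}
Suppose that $w$ vanishes on a ball. By \eqref{wronsk}, so does $A^kw$ for every $k$. The function $s\mapsto e^{(t+s)A}w_0$ is analytic for $s>-t$, so it vanishes on the ball for all such $s$. If $w\ne0$, let $n$ be the first index with $\la w,\psi_n\ra\ne0$. Then $e^{s(A-\lambda_n)}w\to\la w,\psi_n\ra\psi_n$ as $s\to\infty$. Thus $\psi_n$ vanishes on the ball, a contradiction.
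\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Fix a countable dense set $D\subset\bT$. We work on the event where \eqref{MN} and Lemma~\ref{lem:UC} hold, and where the strong law of large numbers holds for $N_j\otimes N_j$ at every $x\in D$. On this event, for $x\in D$ and all $a,b\in\bR^d$,
\begin{equation}\label{LLN}
\lim_{J\to\infty}\frac1J\sum_{j\le J}\big(a\cdot M_j(u(t))b\big)^2=\kappa^2\|\partial_a\partial_b\chi\|_2^2 .
\end{equation}
The limit is positive when $a\ne0$ and $b\ne0$, because $\chi$ is non-zero and has compact support.

Write $u_i=u(t_i)$ and $\tau=t_2-t_1$, and let $F,v$ be as in Proposition~\ref{prop:rough}. Put $I=\{n:\la u_1,\psi_n\ra\ne0\}$. Then $1\in I$. The set $I$ has another element, since otherwise $u(t)$ would be a multiple of $\psi_1$ for all $t$, and so would its weak limit $\mu$.

\smallskip\noindent\textit{The open set $\{\nabla v\ne0\}$ is dense.}
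Otherwise $u_2-cu_1$ vanishes on a ball, for some constant $c$. By Lemma~\ref{lem:UC} it vanishes everywhere. Then $e^{\theta\tau\lambda_n}=c$ for all $n\in I$, which contradicts $\lambda_1>\lambda_2$.

\smallskip\noindent\textit{The operator is determined up to a constant.}
Let $x\in D\cap B$ satisfy $\nabla v(x)\ne0$, and put $m_j=M_j(u_1)\nabla v(x)$. Choose $j_0$ so that $\chi_j$ is supported in $B$ for $j\ge j_0$. By \eqref{LLN}, $J^{-1}\sum_{j\le J}m_jm_j^\top$ has a positive definite limit. So \eqref{regr} gives the least squares formula
\begin{equation}\label{LS}
\nabla F(x)=\lim_{J\to\infty}\Big(\sum_{j=j_0}^Jm_jm_j^\top\Big)^{-1}\sum_{j=j_0}^Jy_jm_j .
\end{equation}
The quantities $m_j$ and $y_j$ depend only on the restrictions of $u_1,u_2$ to $B$. Proposition~\ref{prop:rough} also applies to $A',u'(t_1),u'(t_2)$. Hence \eqref{LS} holds with $F'=A'u'(t_1)/u'(t_1)$ in place of $F$. The continuous gradients of $F$ and $F'$ agree on a dense subset of $B$, and so $F'=F+c$ on $B$ for a constant $c$.

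\smallskip\noindent\textit{The diffusivity and the constant are determined.}
If $z\in\Dom A$ and $z'\in\Dom A'$ agree on $B$, then \eqref{wronsk} gives $A'z'=(A+c)z$ on $B$. By induction, $(A')^ku'(t_1)=(A+c)^ku_1$ on $B$ for every $k$. Analyticity in time gives
\begin{equation}\label{cont}
u'(t_1+s)=e^{\theta's(A+c)}u_1\quad\text{on }B,\qquad s\ge0 .
\end{equation}
Taking $s=\tau$, we see that $e^{\theta'\tau(A+c)}u_1-e^{\theta\tau A}u_1$ vanishes on $B$. By Lemma~\ref{lem:UC} it vanishes everywhere. Hence $\theta'(\lambda_n+c)=\theta\lambda_n$ for all $n\in I$. This holds for two different eigenvalues, so $\theta'=\theta$ and $c=0$. The operators $A=A[u_1,F]$ and $A'=A[u'(t_1),F']$ therefore agree on $B$. By \eqref{cont} and analyticity, $u'=u$ on $(0,\infty)\times B$.

\smallskip
For the last assertion, fix a non-constant $g\in C(\bT)$. A given positive function is an eigenfunction of $A_\kappa(\xi)+s\kappa g$ for at most one $s$. Now apply \eqref{lines}.
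\end{proof}

\subsection{Discrete observations with errors}
Fix a ball $B$ and times $0<t_1<t_2$. At stage $n$, the observer measures
\begin{equation}\label{data}
u(t_i,x)+e^{(n)}_{i,x},\qquad x\in B\cap n^{-1}\mathbb Z^d,\quad i=1,2 .
\end{equation}
For each $n$, the errors are i.i.d.\ centered Gaussian variables, independent of $\xi$. Their variance does not depend on $n$. It may be unknown, and it may be zero.

\begin{theorem}\label{th:est}
There are estimators $(\hat\theta_n,\hat\sigma_n)$, depending only on the data \eqref{data}, that converge to $(\theta,\sigma)$ with probability one, for all $\theta,\sigma>0$, $V\in L_2$ and $\mu\in\cM$. In particular, the laws of $(u(t_1),u(t_2))|_B$ for different $(\theta,\sigma)$ are mutually singular.

If only one time is observed, then neither $\theta$ nor $\sigma$ has a consistent estimator, even if $\mu$ and $V$ are known and the grid covers the torus.
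\end{theorem}

\begin{proof}
Take a closed cube $S\subset B$ and divide it into $\lceil\sqrt n\,\rceil^d$ equal cubes. On each of them, let $\hat u_i$ be the average of the data at time $t_i$. Since $u(t_i)\in\cC^\alpha$, the Gaussian tail bound and the Borel--Cantelli lemma give, almost surely,
\begin{equation}\label{fit}
\max_i\sup_S|\hat u_i-u(t_i)|=O\big(n^{-\alpha/2}+n^{-1/4}\sqrt{\log n}\,\big)=o(n^{-1/6}).
\end{equation}

To estimate $\kappa$, use the estimator of Proposition~\ref{prop:kappa} at the center of $S$, with $J=\lfloor\frac1{12}\log_2n\rfloor$ and with $\max(\hat u_1,1/n)$ in place of $u(t_1)$. By \eqref{L1} and \eqref{fit}, this changes each $M_j$, $j\le J$, by $O(2^{3J/2}n^{-1/6})=o(1)$. So the resulting estimator $\tilde\kappa_n$ converges to $\kappa$ almost surely.

To estimate $\theta$, let $\mathcal K_m$, $m\in\mathbb N$, be the set of $(\theta',\lambda',\varphi',\mu')$ for which
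$$
|\log\theta'|,\quad|\lambda'|,\quad\|\log\varphi'\|_{\cC^\alpha},\quad|\log\mu'(\bT)|
$$
are all at most $m$. This set is compact for uniform convergence of $\varphi'$ and weak convergence of $\mu'$. By Lemma~\ref{lem:basic}(b), the snapshots $e^{\theta't_iA[\varphi',\lambda']}\mu'\in C(\bT)$ are continuous on it. Say that a point \textit{fits} if, for $i=1,2$, its snapshot at $t_i$ is within $n^{-1/6}$ of $\hat u_i$ on $S$. Take the least $m$ for which some point of $\mathcal K_m$ fits, and let $\hat\theta_n$ be the least $\theta'$ among these points. If no point fits, put $\hat\theta_n=1$. By compactness, $\hat\theta_n$ is a Borel function of the data.

Almost surely, the true point $(\theta,\lambda_1,\psi_1,\mu)$ lies in some $\mathcal K_{m_*}$, and by \eqref{fit} it fits for all large $n$. So the selected points eventually lie in $\mathcal K_{m_*}$. Each of their limit points reproduces both snapshots exactly on $S$, and has $\theta'=\theta$ by Theorem~\ref{th:two}. Hence $\hat\theta_n\to\theta$, and $\hat\sigma_n=\tilde\kappa_n\hat\theta_n\to\sigma$. The case of zero errors gives the singularity of the laws.

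Finally, suppose that an estimator based on one time $t$ converges in probability to $\theta$ under $(\theta,\sigma)$. Its conditional probability, given $u(t)$, of missing $\theta$ by a fixed amount is a function of $u(t)$ that does not involve the parameters. This function tends to zero in probability. By Theorem~\ref{th:one}, it also does so under $(2\theta,2\sigma)$. So the estimator is not consistent at $(2\theta,2\sigma)$. The same argument applies to $\sigma$.
\end{proof}

\section{Examples}\label{sec:ex}

\noindent\textbf{A point source.}
Take $\mu=\delta_0$ and a very small $t$. A typical snapshot is concentrated near the origin. By Theorem~\ref{th:one}, its law nevertheless has the same null sets as the law of the solution started from $u(0)=1$ and observed at a very large time. Both have the same null sets as $Q_\kappa$. So a property of positive functions that is invariant under multiplication by constants holds almost surely for one of these snapshots if and only if it holds almost surely for the principal eigenfunction of the Anderson operator.

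\smallskip\noindent\textbf{A population in a random environment.}
The functions $\beta(u)=au-bu^2$ and $\beta(u)=au-bu^3$, with $a\in\bR$ and $b\ge0$, satisfy the assumptions of Theorem~\ref{th:react}. One exact census of such a population determines $\sigma/\theta$. It does not determine $\theta$, and no test based on it can decide without error whether $b=0$.

\smallskip\noindent\textbf{The excluded initial condition.}
If $\mu=\psi_1\,dx$, then $u(t)=e^{\theta\lambda_1t}\psi_1$. Every $\theta'>0$ gives the same solution, with $A'=A+(\theta/\theta'-1)\lambda_1$. So the exception in Theorem~\ref{th:two} is necessary.

\smallskip\noindent\textbf{A smooth potential.}
The local recovery of the potential in Section~\ref{sec:two} depends on its roughness. On $\bR^d$, the function $u=\exp(b(t)-a(t)|x|^2)$ solves $u_t=\theta\Delta u+(p+q|x|^2)u$ when
$$
\dot a=-4\theta a^2-q,\qquad\dot b=p-2d\theta a .
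$$
Start from $\theta=1$, $p=q=0$ and $a(t)=1/(1+4t)$. Now vary $\theta$ slightly, keeping $a(t_1)$ and $b(t_1)$ fixed. Since $\partial a(t_2)/\partial q<0$, the implicit function theorem gives a $q$ that restores $a(t_2)$, with $a>0$ on $[0,t_2]$. A suitable $p$ then restores $b(t_2)$. Thus a whole interval of diffusivities, with different smooth potentials, produces the same two snapshots on all of $\bR^d$.

\begin{thebibliography}{99}

\bibitem{AC} R.~Allez and K.~Chouk. The continuous Anderson hamiltonian in dimension two. {\em Preprint arXiv:1511.02718}, 2015.

\bibitem{Aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. {\em Ann. Scuola Norm. Sup. Pisa (3)}, 22:607--694, 1968.

\bibitem{AS} D.~G. Aronson and J.~Serrin. Local behavior of solutions of quasilinear parabolic equations. {\em Arch. Rational Mech. Anal.}, 25:81--122, 1967.

\bibitem{BDM} I.~Bailleul, N.~V. Dang, and A.~Mouzard. Analysis of the Anderson operator. {\em Preprint arXiv:2201.04705}, 2022.

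\bibitem{BH} N.~Bouleau and F.~Hirsch. {\em Dirichlet forms and analysis on Wiener space}. De Gruyter, 1991.

\bibitem{Brezis} H.~Brezis. {\em Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem{CM} S.~Cambronero and H.~P. McKean. The ground state eigenvalue of Hill's equation with white noise potential. {\em Comm. Pure Appl. Math.}, 52:1277--1294, 1999.

\bibitem{CY} M.~Choulli and M.~Yamamoto. Generic well-posedness of an inverse parabolic problem---the H\"older-space approach. {\em Inverse Problems}, 12:195--205, 1996.

\bibitem{CK} I.~Cialenco and H.-J. Kim. Parameter estimation for discretely sampled stochastic heat equation driven by space-only noise. {\em Stochastic Process. Appl.}, 143:1--30, 2022.

\bibitem{CKL} I.~Cialenco, H.-J. Kim, and S.~V. Lototsky. Statistical analysis of some evolution equations driven by space-only noise. {\em Stat. Inference Stoch. Process.}, 23:83--103, 2020. arXiv:1904.02182.

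\bibitem{Deimling} K.~Deimling. {\em Nonlinear functional analysis}. Springer, 1985.

\bibitem{FS} P.~Friz and A.~Shekhar. Doob--Meyer for rough paths. {\em Bull. Inst. Math. Acad. Sin. (N.S.)}, 8:73--84, 2013.

\bibitem{GP1} P.~Y. Gaudreau Lamarre and Y.~Pan. On the spectral geometry and small time mass of Anderson models on planar domains. {\em Preprint}.

\bibitem{GP2} P.~Y. Gaudreau Lamarre and Y.~Pan. The parabolic Anderson model's total mass at small times: geometry, fluctuations, and renormalization. {\em Preprint arXiv:2608.18834}, 2026.

\bibitem{Getzler} E.~Getzler. Degree theory for Wiener maps. {\em J. Funct. Anal.}, 68:388--403, 1986.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. {\em Elliptic partial differential equations of second order}. Springer, second edition, 1983.

\bibitem{GUZ} M.~Gubinelli, B.~Ugurcan, and I.~Zachhuber. Semilinear evolution equations for the Anderson Hamiltonian in two and three dimensions. {\em Stoch. Partial Differ. Equ. Anal. Comput.}, 8:82--149, 2020.

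\bibitem{HL} M.~Hairer and C.~Labb\'e. A simple construction of the continuum parabolic Anderson model on $\mathbf R^2$. {\em Electron. Commun. Probab.}, 20, no.~43, 2015.

\bibitem{HP} M.~Hairer and N.~S. Pillai. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. {\em Ann. Probab.}, 41:2544--2598, 2013.

\bibitem{Isakov} V.~Isakov. Inverse parabolic problems with the final overdetermination. {\em Comm. Pure Appl. Math.}, 44:185--209, 1991.

\bibitem{KR} B.~Kaltenbacher and W.~Rundell. Identification of space-dependent coefficients in two competing terms of a nonlinear subdiffusion equation. {\em Preprint arXiv:2601.21018}, 2026.

\bibitem{Kato} T.~Kato. {\em Perturbation theory for linear operators}. Springer, second edition, 1976.

\bibitem{Kusuoka} S.~Kusuoka. The nonlinear transformation of Gaussian measure on Banach space and its absolute continuity, I. {\em J. Fac. Sci. Univ. Tokyo Sect. IA Math.}, 29:567--597, 1982.

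\bibitem{Labbe} C.~Labb\'e. The continuous Anderson hamiltonian in $d\le3$. {\em J. Funct. Anal.}, 277:3187--3235, 2019.

\bibitem{MMV} A.~Magra, F.~van der Meulen, and A.~van der Vaart. Semi-parametric Bernstein--von Mises theorem in a parabolic PDE problem. {\em Preprint arXiv:2602.00889}, 2026.

\bibitem{MvZ} T.~Matsuda and W.~van Zuijlen. Anderson Hamiltonians with singular potentials. {\em Preprint arXiv:2211.01199}, 2022.

\bibitem{Moench} N.~Moench. Unique continuation and nodal sets for continuous Anderson operators. {\em Preprint arXiv:2505.04774}, 2025.

\bibitem{Moser} J.~Moser. On Harnack's theorem for elliptic differential equations. {\em Comm. Pure Appl. Math.}, 14:577--591, 1961.

\bibitem{Ouhabaz} E.~M. Ouhabaz. Gaussian estimates and holomorphy of semigroups. {\em Proc. Amer. Math. Soc.}, 123:1465--1474, 1995.

\bibitem{Ramer} R.~Ramer. On nonlinear transformations of Gaussian measures. {\em J. Funct. Anal.}, 15:166--187, 1974.

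\bibitem{Rundell} W.~Rundell. The determination of a parabolic equation from initial and final data. {\em Proc. Amer. Math. Soc.}, 99:637--642, 1987.

\bibitem{Smale} S.~Smale. An infinite dimensional version of Sard's theorem. {\em Amer. J. Math.}, 87:861--866, 1965.

\bibitem{Uhlenbeck} K.~Uhlenbeck. Generic properties of eigenfunctions. {\em Amer. J. Math.}, 98:1059--1078, 1976.

\bibitem{UZ1} A.~S. \"Ust\"unel and M.~Zakai. The Sard inequality on Wiener space. {\em J. Funct. Anal.}, 149:226--244, 1997.

\bibitem{UZ2} A.~S. \"Ust\"unel and M.~Zakai. {\em Transformation of measure on Wiener space}. Springer, 2000.

\end{thebibliography}
\end{document}
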